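# Feature Selection For Clustering Without Marginal Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for feature selection in nonparametric clustering have assumed that each relevant feature reveals itself in its own marginal distribution. We replace this assumption with a margin between the clusters. We give a convex program that selects features and recovers well-connected clusters of unknown shape when they are separated by hyperplanes with any margin $\gamma>0$. For fixed margin, accuracy and number of clusters, it takes time polynomial in the dimension $d$ and uses ${\rm poly}(s)\log d$ observations, where $s$ is the number of relevant features. We show that marginals of order $\gamma^{-2}\log^2(1/\gamma)$ always determine two such clusters, and that this order is sharp, including the logarithm. Statistical query lower bounds show that the exponent in the running time is optimal up to the logarithmic factor. They also show that, for unrestricted cluster boundaries, no amount of separation is enough.

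## 1 Introduction

In sparse regression, screening works when the relevant variables are marginally correlated with the response. The lasso needs no such condition. It runs in polynomial time and its sample size is logarithmic in the dimension.

Nonparametric clustering has had an analogue of screening but no analogue of the lasso. Azizyan, Singh and Wasserman (2014) keep the features whose marginal densities are multimodal and then apply mode clustering. Their analysis rests on a *marginal signature* assumption, their (A4), which says that every relevant feature is multimodal on its own. They name as a top priority the problem of relaxing this assumption or proving it necessary. This paper gives an answer in two parts:

1. If well-connected clusters are separated along a bounded number of directions, then no signature needs to be assumed. One is always present in marginals whose order depends on neither $s$ nor $d$, and a convex program finds it.
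2. If the margin is of order $1/\sqrt s$, or the boundary is unrestricted, then there may be no signature of bounded order. Statistical query algorithms then cannot run in any fixed polynomial time.

*Contributions.* Theorem 1 gives the method's guarantees. To our knowledge, it is the first polynomial time guarantee for sparse clustering that assumes no marginal signal, no parametric model and no large separation between the cluster means. For $k$ clusters with a multiclass margin, the exponent is polylogarithmic in $k$. Theorem 2 finds the exact order of the marginals needed for two clusters. Theorem 3 gives the computational lower bounds.

*Related Work.* Chan and Hall (2010) and Jin and Wang (2016) screen features one at a time. Azizyan, Singh and Wasserman (2015), Verzelen and Arias-Castro (2017) and Cai, Ma and Zhang (2019) go beyond screening, but for Gaussian mixtures. Azizyan, Chen, Singh and Wasserman (2015) and Chen, Genovese and Wasserman (2017) improve the risk bounds for mode clustering, without selecting features.

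Efficient algorithms for nonparametric mixtures are given by Kannan, Salmasian and Vempala (2008), Kothari, Steinhardt and Steurer (2018) and Liu and Li (2022). The last two use Poincaré inequalities, as we do. All three need the means to be separated by a large multiple of the cluster spread, whereas our margin can be any small fraction of it. Karnin et al. (2012) find a large margin hyperplane in unlabeled data in time $n^{O(1/\theta^2)}$. Their $\theta$ is relative to the radius of the data, so here the exponent would be of order $d/\gamma^2$.

Several of our tools are borrowed. Spectral clustering rests on the fact that functions with small gradient are nearly constant on well-connected components; see Schiebinger, Wainwright and Yu (2015). Pillaud-Vivien et al. (2020) and Cabannes and Bach (2024) estimate such functions without building a graph. Our objective combines the repulsive term of HaoChen et al. (2021), the Ginzburg–Landau energy used by Bertozzi and Flenner (2012), and the matrix $\ell_1$ penalty of d'Aspremont et al. (2007). Fourier smoothing followed by Taylor expansion comes from work on bounded independence (Diakonikolas, Kane and Nelson 2010). Chandrasekaran et al. (2024) use polynomial approximation under sub-Gaussian laws for supervised learning with a margin. In the lower bounds we multiply a polynomial by a parity, as in Špalek (2008), and use the orthogonality argument of Blum et al. (1994). Diakonikolas, Kane and Stewart (2017) prove related lower bounds for Gaussian mixtures.

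*Notation:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For a matrix, $\|Q\|_1$ is the sum of the absolute values of the entries. For a random vector, $\|W\|_{L^q}=(\mathbb E\|W\|^q)^{1/q}$. The coordinates of $x$ in a set $T$ are denoted by $x_T$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Clusters and Signatures

Let $(X,Z)$ be a random pair with $X\in\mathbb R^d$ and label $Z\in\{1,\ldots,k\}$. In mode clustering, $Z$ is the index of the mode reached by gradient ascent from $X$. It could also index the components of the support, or of a mixture. Let $\pi_i=\mathbb P(Z=i)$ and let $P_i$ be the law of $X$ given $Z=i$. We observe independent copies $X_1,\ldots,X_n$, without their labels.

Let $(X',Z')$ be an independent copy of $(X,Z)$ and let $c=I(Z=Z')$. A clustering rule is a symmetric function $\hat c:\mathbb R^d\times\mathbb R^d\to\{0,1\}$. Its loss on the sample and its risk on a new pair are
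$$
L=\binom n2^{-1}\sum_{i<j}I\bigl(\hat c(X_i,X_j)\ne I(Z_i=Z_j)\bigr),
\qquad
\mathcal R(\hat c)=\mathbb P\bigl(\hat c(X,X')\neq c\bigr).
$$

The *marginals of order $t$* are the laws of $X_T$ for $|T|\le t$. Screening looks for a signature in the marginals of order one.

The *Poincaré constant* of a distribution is the smallest $\kappa$ such that ${\rm Var}(f)\le\kappa\,\mathbb E\|\nabla f\|^2$ for all smooth $f$. It is large when the distribution has a bottleneck.

A *statistical query algorithm* with tolerance $\Delta$ (Kearns 1998) chooses functions $\psi:\mathbb R^d\to[-1,1]$ adaptively. For each one it receives $\mathbb E\psi(X)$ with an arbitrary error of size at most $\Delta$. Averaging over $n$ observations corresponds to $\Delta\approx n^{-1/2}$.

## 3 The Method

Suppose that $X\in[-B,B]^d$ with $B\ge1$. Let $\phi(x)$ be the vector of all monomials $\phi_a(x)=(x/2B)^a$ of degree $|a|\le t$. For a positive semidefinite matrix $Q$, define
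$$
f_Q(x)=Q^{1/2}\phi(x),\qquad K_Q(x,y)=\langle f_Q(x),f_Q(y)\rangle=\phi(x)^TQ\,\phi(y).
$$
Both $\|f_Q(x)\|^2$ and $\|\nabla f_Q(x)\|^2$ are linear in $Q$.

---

1. (Fitting) Let $\hat Q$ minimize $\hat J(Q)+\lambda\|Q\|_1$ over positive semidefinite $Q$, where $\hat J$ is defined below.
2. (Selection) Let $R$ be the set of features that occur in $\phi_a$ or $\phi_b$ for some $\hat Q_{ab}\ne0$.
3. Output $R$ and $\hat c(x,y)=I\bigl(K_{\hat Q}(x,y)>1/2\bigr)$. This rule uses only the features in $R$.

---

### 3.1 The Objective

Given $\kappa\ge1$ and $0<\epsilon\le1/2$, let
$$
J(Q)=\mathbb E\,K_Q(X,X')^2+\frac1\epsilon\,\mathbb E\Bigl[\bigl(1-\|f_Q(X)\|^2\bigr)^2+2\kappa\|\nabla f_Q(X)\|^2\Bigr].\tag{1}
$$
The second term asks $f_Q$ to be a locally constant unit vector. The first asks its values to be orthogonal as often as possible. We define $\hat J$ by drawing $X$ and $X'$ in (1) independently from the empirical distribution. Both $J$ and $\hat J$ are convex quadratic functions of $Q$. They depend only on moments of degree at most $4t$.

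### 3.2 Tuning and Computation

A default choice of the penalty is
$$
\lambda_n=\frac{7t\sqrt{\kappa\zeta}}{\epsilon},\qquad\text{where}\qquad
\zeta=\sqrt{\frac{2\log\bigl(6n(d+1)^{4t}\bigr)}{n}}.\tag{2}
$$
With this choice the method does not use $s$. It uses $k$ only through a lower bound on $t$.

Comparison with $Q=0$ shows that $\|\hat Q\|_1\le1/(\epsilon\lambda)$. On this ball the program can be solved to accuracy $\iota$ in time polynomial in $n$, $d^t$ and $\log(1/\iota)$. We state the results for an exact minimizer. For an approximate one, the proof in Section 5.3 shows that the entries which should vanish are at most $5\iota/\lambda$ in size, so they can be removed by thresholding.

## 4 Theory

### 4.1 Assumptions

Throughout, $0<\gamma\le1$.

**(B1) (Tails)** $X\in[-B,B]^d$, and $\mathbb E\langle u,X\rangle^{2j}\le(2j)^j$ for every unit vector $u$ and integer $j\ge1$.

**(B2) (Connected Clusters)** Each $P_i$ has Poincaré constant at most $\kappa$.

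**(B3) (Sparsity)** The directions in (B4) or (B4′) below are supported on a set $S$ of $s$ features.

We also assume one of the following.

**(B4) (Margin of Rank $r$)** There are sets $A_1,\ldots,A_k$ with $\mathbb P(X\notin A_Z)\le\eta$. For each $i$ there is an $r\times d$ matrix $W_i$, with rows of norm at most one, such that
$$
\|W_ix-W_iy\|_\infty\ge\gamma\qquad\text{for all }x\in A_i,\ y\in A_j,\ j\ne i .
$$

**(B4′) (Multiclass Margin)** There are scores $\sigma_i(x)=\langle w_i,x\rangle+b_i$ with $\|w_i\|\le1$ such that, almost surely, $\sigma_Z(X)\ge\sigma_j(X)+\gamma$ for all $j\neq Z$.

### 4.2 Discussion of the Assumptions

Assumption (B1) is the sub-Gaussian design condition from sparse regression. It fixes the scale on which $\gamma$ is measured. By Markov's inequality it gives
$$
\mathbb P(|\langle u,X\rangle|>y)\le3e^{-y^2/6}.\tag{3}
$$

Assumption (B2) says that a cluster cannot itself be split. It holds with a constant free of $d$ for strongly log-concave laws. The constant of a product is the largest constant of its factors, and 1-Lipschitz maps do not increase it. Reweighting by a function with values in $[a,b]$ multiplies it by at most $b/a$. See Bakry, Gentil and Ledoux (2014). The clusters may have different shapes and arbitrarily small weights, and the features may be dependent.

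Assumption (B4) holds with $r=k-1$ and $\eta=0$ when the clusters, projected on $S$, have convex hulls at distance $\gamma$ from each other. It also allows curved boundaries. Suppose the basins of attraction are cylinders over an $r$-dimensional subspace of $\mathbb R^S$. Suppose also that the mass within distance $\delta$ of their boundaries is $O(\delta^\beta)$, which is condition (A5) of Azizyan, Singh and Wasserman (2014). Then (B4) holds with $\gamma=2\delta/\sqrt r$ and $\eta=O(\delta^\beta)$. When $\beta>2$, the condition on $\eta$ in Theorem 1 is met by taking $\delta$ small.

Assumption (B4′) says that the clusters lie strictly inside the cells of a power diagram, such as a $k$-means partition.

### 4.3 Main Results

**Theorem 1.** *Assume (B1)–(B3). Let $H=\log\bigl(ekr\kappa/(\gamma\epsilon)\bigr)$, with $r=1$ under (B4′). For a large enough absolute constant $C$, suppose that either*

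*(a) (B4) holds, $\ t\ge Cr^2H^2/\gamma^2$ and $\ \eta\le\epsilon^4/(Ck^2\kappa t)$; or*

*(b) (B4′) holds and $\ t\ge CH^6/\gamma^{10}$.*

*Let $\Lambda=(25B^2s)^t$, and suppose that $n\geq 2$ and*
$$
n\ge(CB^2s)^{4t}\log(nd).
$$
*Then $\lambda_n\le\epsilon/\Lambda$. For any $\lambda\in[\lambda_n,\epsilon/\Lambda]$, the following hold with probability at least $1-1/n$.*

1. *(Clustering.) $L\le14\epsilon$ and $\mathcal R(\hat c)\le14\epsilon$.*
2. *(No false selections.) $R$ is disjoint from every set $V$ such that $X_V$ is independent of $(X_{V^c},Z)$.*
3. *(No important omissions.) $R$ contains every feature without which no rule has risk at most $14\epsilon$.*

The degree $t$ does not depend on $s$ or $d$. So the running time is a fixed polynomial in $d$ even when $s$ grows, while searching over subsets takes time $d^s$. The dense case $s=d$ is allowed. If the features outside $S$ are independent of $(X_S,Z)$, then $R$ is a subset of $S$ that suffices for clustering. If, in addition, each feature in $S$ is needed in the sense of statement 3, then $R=S$.

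Next we ask how large the order has to be. Consider all models satisfying (B1)–(B4) with $k=2$, $r=1$, $\eta=0$ and $B=1$, for any $s$ and $d$. Let $t^*(\gamma,\kappa)$ be the smallest $t$ such that some procedure, given the exact marginals of order $t$, returns a rule with risk at most $1/10$ in each of these models.

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $\gamma\le1/80$,*
$$
\frac1C\,\frac{\log^2(\kappa/\gamma)}{\gamma^2}\ \le\ t^*(\gamma,\kappa)\ \le\ C\,\frac{\log^2(\kappa/\gamma)}{\gamma^2}.
$$
*Below the lower bound, two models can have identical marginals and disjoint sets of relevant features.*

The last result applies to algorithms that are free to look at all features jointly.

**Theorem 3.** *In each of the following cases there is a model on $s$ features that satisfies (B1) and (B2) with $B=1$ and $\kappa=\kappa_0$, and in which any $t$ features are independent and uniform on a common interval.*

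1. *For any $\gamma\le1/3$: two clusters satisfying (B4) with $r=1$ and $\eta=0$, where $t\ge\gamma^{-2}/2-2$ and $s=2t$.*
2. *For any large $t$: at most $C^t$ clusters satisfying (B4′) with $\gamma=1$.*
3. *For any $t\geq1$, $D>0$ and $\eta>0$: two clusters that lie, with probability at least $1-\eta$, in two sets at Euclidean distance at least $D$.*

*Place these $s$ features at random among $d$, and let the others be independent and uniform on the same interval. Suppose a statistical query algorithm with tolerance $\Delta$ returns, with probability at least $1/2$, a set of at most $d/(4s)$ features that includes a relevant one. Then it makes at least $\Delta^2d^{t+1}/C'$ queries, where $C'$ depends on the model but not on $d$ or $\Delta$.*

Our method is a statistical query algorithm. It makes at most $(d+1)^{4t}$ queries, and a tolerance of $(CB^2s)^{-2t}$ is enough. By the first case, the best exponent for two clusters is therefore $\gamma^{-2}$ up to a logarithmic factor. The same case shows that at margin $1/\sqrt s$ the cost is at least of order $d^{s/2}$. The second case shows that the exponent must grow at least like $\log k$. The third shows that the bound on the rank in (B4) cannot be traded for more separation.

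## 5 Proofs

### 5.1 Two Properties of the Objective

The first lemma shows that $J$, which involves no labels, controls the clustering error.

**Lemma 4 (Calibration).** *Assume (B2). For every positive semidefinite $Q$,*
$$
\mathbb E\bigl(K_Q(X,X')-c\bigr)^2\le J(Q)-\mathbb Ec+\epsilon .
$$

**Proof.** Write $f=f_Q$ and $K=K_Q(X,X')$, and let $\mathbb E_i$ denote expectation under $P_i$. We have $\mathbb Ec=\sum_i\pi_i^2$ and $\mathbb E[Kc]=\sum_i\pi_i^2\|\mathbb E_if\|^2$. Applying (B2) to each coordinate of $f$ gives
$$
1-\|\mathbb E_if\|^2\le\mathbb E_i\bigl|1-\|f\|^2\bigr|+\kappa\,\mathbb E_i\|\nabla f\|^2 .
$$
Since $\pi_i^2\le\pi_i$,
$$
\mathbb E(K-c)^2=\mathbb EK^2-\mathbb Ec+2(\mathbb Ec-\mathbb E[Kc])
\le\mathbb EK^2-\mathbb Ec+2\,\mathbb E\bigl|1-\|f\|^2\bigr|+2\kappa\,\mathbb E\|\nabla f\|^2 .
$$
Now use $2|y|\le\epsilon+y^2/\epsilon$ and $\epsilon\le1$. $\Box$

The second lemma does the work that incoherence conditions do for the lasso.

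**Lemma 5 (Averaging Out Noise).** *Assume (B1) and (B2), and let $X_V$ be independent of $(X_{V^c},Z)$. Let $Q$ be positive semidefinite. Let $e_V$ be the sum of $|Q_{ab}|$ over the pairs for which $\phi_a$ or $\phi_b$ involves a feature in $V$. Then there is a positive semidefinite $\bar Q$ with*
$$
J(\bar Q)\le J(Q),\qquad\|\bar Q\|_1\le\|Q\|_1-\tfrac12e_V,\qquad\|\bar Q-Q\|_1\le\tfrac32e_V .
$$

**Proof.** Integrate $\phi(x)$ over $x_V$ with respect to the law of $X_V$. The result is $M\phi(x)$ for a matrix $M$. A monomial that does not involve $V$ is unchanged. Any other monomial becomes a single monomial times a number in $[-1/2,1/2]$, because $|x_j/2B|\le1/2$. Hence $\bar Q=M^TQM$ satisfies both norm bounds.

Let $f=f_Q$ and $\bar f=Q^{1/2}M\phi$, so that $\bar f(X)=\mathbb E[f(X)\mid X_{V^c}]$. We can compute $J(\bar Q)$ with $\bar f$ in place of $f_{\bar Q}$. By Jensen's inequality,
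$$
\mathbb EK_{\bar Q}^2\le\mathbb EK_Q^2,\qquad\mathbb E\|\nabla\bar f\|^2\le\mathbb E\|\nabla_{V^c}f\|^2 .
$$
Let $v=\mathbb E[\|f-\bar f\|^2\mid X_{V^c}]$. The law of $X_V$ is a marginal of each $P_i$, so it has Poincaré constant at most $\kappa$. Thus $\mathbb Ev\le\kappa\,\mathbb E\|\nabla_Vf\|^2$. Again by Jensen's inequality,
$$
\mathbb E\bigl[(1-\|f\|^2)^2\mid X_{V^c}\bigr]\ge(1-\|\bar f\|^2-v)^2\ge(1-\|\bar f\|^2)^2-2v .
$$
So the first part of the bracket in (1) rises by at most $2\kappa\,\mathbb E\|\nabla_Vf\|^2$, and the second part falls by at least that much. $\Box$

### 5.2 Polynomial Approximation of the Clusters

Call a real function $g$ *$\tau$-admissible* if $g(x)=\int e^{i\langle\xi,x\rangle}\nu(d\xi)$, where the complex measure $\nu$ has total variation at most $e^\tau$ and is carried by vectors $\xi$ supported on $S$ with $\|\xi\|\le\tau$. We call the total variation of $\nu$ the *Fourier mass* of $g$. The next two lemmas are proved in the appendix.

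**Lemma 6 (Smoothing).** *Let $0<a\le1$, $0<\delta\le1/e$ and $\tau_0=C\log(1/\delta)/a$. For every compact $E\subset\mathbb R^r$ there is $\psi:\mathbb R^r\to[0,1]$ with frequencies in $[-\tau_0,\tau_0]^r$, Fourier mass at most ${\rm vol}(E)\tau_0^r$, and partial derivatives bounded by $\tau_0$. If the cube $y+[-a,a]^r$ is contained in $E$ or disjoint from $E$, then*
$$
|\psi(y)-I(y\in E)|\le r\delta,\qquad\max_l|\partial_l\psi(y)|\le r\tau_0\delta .
$$

**Lemma 7 (Truncation).** *Assume (B1). Let $g$ be $\tau$-admissible, with $\tau\ge1$ and $t\ge220\tau^2$. Its Taylor polynomial $p$ of degree $t$ at the origin satisfies*
$$
\|(g-p)(X)\|_{L^4}\le e^{-t/2},\qquad\|\nabla(g-p)(X)\|_{L^2}\le e^{-t/2}.
$$
*The coefficients of $p$ in the basis $\phi$ have $\ell_1$ norm at most $(3B\sqrt s)^t$.*

**Lemma 8 (Smooth Cluster Indicators).** *Under the conditions of Theorem 1, there are $\tau\ge1$ with $220\tau^2\le t$ and $\tau$-admissible functions $g_1,\ldots,g_k$ such that*
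$$
\|g_i(X)-I(Z=i)\|_{L^4}\le\frac{\epsilon}{100\sqrt k},\qquad
\|\nabla g_i(X)\|_{L^2}\le\frac{\epsilon}{100\sqrt{k\kappa}}.\tag{4}
$$

**Proof.** Let $C_1$ be a large absolute constant, chosen before the constant in Theorem 1.

*Case (a).* Let $\delta=e^{-C_1H}$, $a=\gamma/3$ and $\Theta=\sqrt{6\log(3/\delta)}$. Let $E_i$ be the closed $\ell_\infty$ neighborhood of radius $a$ of $W_iA_i\cap[-\Theta,\Theta]^r$. Let $\psi_i$ be the function given by Lemma 6 for $E_i$, and put $g_i(x)=\psi_i(W_ix)$.

The frequencies of $g_i$ have norm at most $r\tau_0$, and its Fourier mass is at most $((2\Theta+2)\tau_0)^r$. So $g_i$ is $\tau$-admissible with $\tau=Cr\tau_0$, which is of order $rH/\gamma$.

Consider the event that $X\in A_Z$ and $\|W_iX\|_\infty\le\Theta$ for all $i$. By (3), it fails with probability at most $\eta+kr\delta$. On this event, the cube of radius $a$ around $W_iX$ lies in $E_i$ if $i=Z$ and misses $E_i$ otherwise. Everywhere, $0\le g_i\le1$ and $\|\nabla g_i\|\le\tau$. Hence the two norms in (4) are at most
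$$
r\delta+(\eta+kr\delta)^{1/4}\qquad\text{and}\qquad\tau\bigl(r\delta+(\eta+kr\delta)^{1/2}\bigr).
$$
The terms with $\delta$ are small enough when $C_1$ is large. The terms with $\eta$ are small enough by assumption, since $\tau^2\le t$.

*Case (b).* Multiplying $k-1$ halfspace indicators would give a degree polynomial in $k$. Instead we lower a threshold until it meets a score. Because of the margin, it meets only one.

We may assume $\max_ib_i=0$. Let
$$
\Theta=C_1H/\gamma,\qquad\delta=e^{-\Theta^2/6},\qquad m=\lceil4\Theta/\gamma\rceil+2,\qquad\theta_l=\Theta-(l-1)\gamma/2\quad(1\le l\le m).
$$
Let $\psi$ be given by Lemma 6 with $r=1$, $E=[0,\gamma]$ and $a=\gamma/4$. Define
$$
u_{jl}(x)=\psi(\sigma_j(x)-\theta_l),\qquad
F_i(u)=\sum_{l=1}^mu_{il}\prod_{l'<l}\Bigl(1-\sum_{j=1}^ku_{jl'}\Bigr),\qquad g_i(x)=F_i(u(x)).
$$
Under multiplication, frequencies add and Fourier masses multiply. So $g_i$ has frequencies of norm at most $m\tau_0$ and Fourier mass at most $m(1+k\tau_0)^m$. It is therefore $\tau$-admissible with $\tau=Cm\tau_0$, which is of order $H^3/\gamma^5$.

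In each product in $F_i$, the factors are affine, use different variables, and are bounded by $k$ on $[0,1]^{km}$. So $F_i$ and its first and second partial derivatives are bounded there by $\Gamma=mk^m$. In particular, $|g_i|\le\Gamma$ and $\|\nabla g_i\|\le\Gamma km\tau_0$ everywhere.

Except with probability $3k\delta$, we have $|\langle w_j,X\rangle|\le\Theta$ for all $j$. Then the top score $\sigma_Z(X)$ lies in $[-\Theta,\Theta]$. Let $l^*$ be the first $l$ with $\theta_l\le\sigma_Z(X)-\gamma/4$. By (B4′),
$$
\sigma_Z(X)-\theta_{l^*}\in[\gamma/4,3\gamma/4),\qquad
\sigma_j(X)-\theta_l<-\gamma/4\quad\text{for }j\ne Z,\ l\le l^*.
$$
Call the corresponding coordinates of $u$ *pinned*. By Lemma 6, $u_{Zl^*}$ is within $\delta$ of 1 and the other pinned coordinates are within $\delta$ of 0. Their gradients in $x$ have norm at most $\tau_0\delta$.

Suppose the pinned coordinates are set exactly to these values 1 and 0. Then the terms of $F_i$ with $l>l^*$ vanish. The remaining terms vanish if $i\ne Z$ and telescope to 1 if $i=Z$. This is true whatever the unpinned coordinates are, so the derivatives of $F_i$ in the unpinned coordinates vanish at that point. That point is within $km\delta$ of $u(X)$ in $\ell_1$ norm. The mean value theorem and the chain rule now give
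$$
|g_i(X)-I(Z=i)|\le\Gamma km\delta,\qquad\|\nabla g_i(X)\|\le\Gamma(km)^2\tau_0\delta .
$$
Adding the exceptional event, both norms in (4) are at most
$$
C\Gamma(km)^2\tau_0(k\delta)^{1/4}\le\exp\Bigl(CmH-\frac{\Theta^2}{24}\Bigr)\le\exp\Bigl\{\Bigl(CC_1-\frac{C_1^2}{24}\Bigr)\frac{H^2}{\gamma^2}\Bigr\},
$$
where $C$ does not depend on $C_1$. This proves (4) when $C_1$ is large. $\Box$

**Lemma 9.** *Under the conditions of Theorem 1, there is a positive semidefinite $Q^*$ with $J(Q^*)\le\mathbb Ec+\epsilon$ and $\|Q^*\|_1\le\Lambda$.*

**Proof.** Let $p_i=\langle v_i,\phi\rangle$ be the Taylor polynomial of $g_i$ and let $Q^*=\sum_iv_iv_i^T$. Since $k\le e^t$, Lemma 7 gives $\|Q^*\|_1\le k(9B^2s)^t\le\Lambda$.

Let $p=(p_1,\ldots,p_k)$, so that $K_{Q^*}(x,y)=\langle p(x),p(y)\rangle$. Let $\mathbf e_Z$ be the $Z$th unit vector and let $\delta=\epsilon/50$. Since $t\ge CH$, Lemmas 7 and 8 give
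$$
\|p(X)-\mathbf e_Z\|_{L^4}\le\delta,\qquad\kappa\,\mathbb E\|\nabla p\|^2\le\delta^2 .
$$
It follows that $\|K_{Q^*}-c\|_{L^2}\le3\delta$ and $\bigl\|1-\|p\|^2\bigr\|_{L^2}\le3\delta$. Hence $J(Q^*)\le\mathbb Ec+15\delta+11\delta^2/\epsilon\le\mathbb Ec+\epsilon$. $\Box$

### 5.3 Proof of Theorem 1

The inequality $\lambda_n\le\epsilon/\Lambda$ says that $\zeta\le\epsilon^4/(49t^2\kappa\Lambda^2)$. Since $\kappa/\epsilon\le e^t$, it follows from the condition on $n$.

*Concentration.* By Hoeffding's inequalities for means and U-statistics (Hoeffding 1963) and a union bound, the following hold together with probability at least $1-1/n$.

- Each sample mean of $\phi_a$ with $|a|\le4t$ is within $\zeta$ of its expectation.
- The averages over pairs $i\ne j$ of $\phi_a(X_i)\phi_b(X_j)$ with $|a|,|b|\le2t$, and of $\phi_a(X_i)\phi_b(X_j)I(Z_i=Z_j)$ with $|a|,|b|\le t$, are within $2\zeta$ of their expectations.

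We work on this event. The difference $\hat J-J$ is a quadratic polynomial in the entries of $Q$. Its quadratic coefficients are bounded by $2\zeta+\zeta/\epsilon$. Since $\sum_ja_jb_j\le t^2$, its linear coefficients are bounded by $(2+\kappa t^2)\zeta/\epsilon$. Both bounds are at most $3\kappa t^2\zeta/\epsilon$. On the ball $\|Q\|_1\le1/(\epsilon\lambda)$, which contains $\hat Q$ and $Q^*$, we therefore have by (2) that
$$
|(\hat J-J)(Q)-(\hat J-J)(Q')|\le\frac{9\kappa t^2\zeta}{\epsilon^2\lambda}\|Q-Q'\|_1\le\frac\lambda5\|Q-Q'\|_1 .\tag{5}
$$

*First statement.* Comparing $\hat Q$ with $Q^*$ and using (5) and Lemma 9,
$$
J(\hat Q)+\tfrac45\lambda\|\hat Q\|_1\le J(Q^*)+\tfrac65\lambda\|Q^*\|_1\le\mathbb Ec+2.2\,\epsilon .
$$
By Lemma 4,
$$
\mathbb E(K_{\hat Q}-c)^2+\tfrac45\lambda\|\hat Q\|_1\le3.2\,\epsilon ,\tag{6}
$$
where the expectation is over a new pair. Since $I(\hat c\ne c)\le4(K_{\hat Q}-c)^2$, we get $\mathcal R(\hat c)\le14\epsilon$.

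From (6) we also have $1+\|\hat Q\|_1\le5\epsilon/\lambda$. Expanding the square, the average of $(K_{\hat Q}-c)^2$ over pairs of observations exceeds its expectation by at most
$$
2\zeta(1+\|\hat Q\|_1)^2\le50\epsilon^4/49\le0.3\,\epsilon .
$$
Hence $L\le14\epsilon$.

*Second statement.* Apply Lemma 5 to $\hat Q$. The matrix $\bar Q$ lies in the same ball. By (5), replacing $\hat Q$ by $\bar Q$ changes the penalized objective by at most
$$
\frac\lambda5\cdot\frac32e_V-\frac\lambda2e_V=-\frac\lambda5e_V .
$$
Since $\hat Q$ is a minimizer, $e_V=0$. That is, $R\cap V=\emptyset$.

*Third statement.* This follows from the first, because $\hat c$ uses only the features in $R$. $\Box$

## 6 Examples

We now construct clusters that leave no low-order signature. These examples prove Theorems 2 and 3.

Let $U$ be the uniform distribution on $[-1,1]^s$. Let $Y$ be the sum of the coordinates and let $N$ be the integer nearest to $Y$. We use four known facts.

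- **(F1)** $U$ has Poincaré constant at most $C$, and $\mathbb E_U|f-\mathbb E_Uf|\le C\,\mathbb E_U\|\nabla f\|$. Both inequalities hold for the standard Gaussian, and $U$ is a 1-Lipschitz image of it.
- **(F2)** If $K\subset K'$ are convex bodies with ${\rm vol}(K)\ge{\rm vol}(K')/10$, then the Poincaré constant of the uniform law on $K$ is at most $C$ times that on $K'$ (Milman 2009).
- **(F3)** A log-concave density with variance $v$ is bounded by $v^{-1/2}$ (Lovász and Vempala 2007). So the density of $Y$ under $U$ is at most $\sqrt{3/s}$.
- **(F4)** Under $U$, the even moments of a unit projection are at most those of a centered Gaussian with variance $1/3$, by termwise comparison. So any law with density at most 3 relative to $U$ satisfies (B1).

**Lemma 10.** *If $h$ is a polynomial and $|T|+\deg h<s$, then $\mathbb E_U[(-1)^Nh(N)\mid X_T]=0$.*

**Proof.** Since $N-Y$ is a function of $Y$ with period 1, we can write $(-1)^Nh(N)=\sum_{j\le\deg h}\chi_j(Y)Y^j$ with $\chi_j(y+1)=-\chi_j(y)$. Expand $Y^j$ into monomials. For each monomial, some coordinate occurs neither in it nor in $T$. Integrating $\chi_j(Y)$ over that coordinate, which ranges over an interval of length 2, gives zero. $\Box$

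For odd $M$, define $D_M$ by
$$
D_M(s\sin\theta)=\frac{\sin M\theta}{M\sin\theta}=\frac1M\sum_{|j|<M/2}\cos2j\theta .
$$
This is an even polynomial of degree $M-1$ with $D_M(0)=1$. On $[-s,s]$ it satisfies $|D_M(y)|\le\min\{1,s/(M|y|)\}$.

### 6.1 A Gap That Looks Like a Notch: Proof of Theorem 2

For the upper bound, take $\epsilon=1/120$ and the smallest $t$ allowed in Theorem 1(a). The marginals of order $4t$ determine $J$. Choose any $Q$ with $J(Q)\le\inf J+\epsilon$. By Lemmas 4 and 9, the rule $I(K_Q>1/2)$ has risk at most $12\epsilon=1/10$.

For the lower bound we build two densities with the same low-order marginals. One has an empty slab. The other has just enough mass in the slab to remain a single cluster.

*The two densities.* Let $\ell\ge1$ be an integer, to be chosen later. Let $M$ be the largest odd integer at most $\ell/(2\gamma^2)$ and let $s=8\ell M$. Then $2\ell^2/\gamma^2\le s\le4\ell^2/\gamma^2$. The slab $\{|N|\le\ell\}$ has Euclidean width $(2\ell+1)/\sqrt s\ge\gamma$. By (F3), its mass under $U$ is at most $4\gamma\le0.05$.

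On $[-s,s]$ we have $|D_M(y)|\le9\ell/(|y|+\ell)$. For $|y|\le\ell$ we have $M|\theta|\le\pi/16$, so $D_M(y)\ge1/2$. Let $L_{-\ell},\ldots,L_\ell$ be the Lagrange polynomials for the nodes $-\ell,\ldots,\ell$. Then
$$
\sum_i|L_i(y)|\le\sum_i\frac{(|y|+\ell)^{2\ell}}{(\ell+i)!\,(\ell-i)!}=\frac{4^\ell(|y|+\ell)^{2\ell}}{(2\ell)!}\le\Bigl(\frac{e(|y|+\ell)}{\ell}\Bigr)^{2\ell}.
$$
Define
$$
h(y)=D_M(y)^{2\ell}\sum_{|i|\le\ell}\frac{(-1)^iL_i(y)}{D_M(i)^{2\ell}} .
$$
This polynomial has degree at most $2\ell M=s/4$. It satisfies $h(i)=(-1)^i$ at the nodes, and $|h|\le(18e)^{2\ell}\le e^{8\ell}$ on $[-s,s]$.

Let $\rho=e^{-8\ell}/10$. Let $v$ equal $\rho$ on the slab and 1 elsewhere, and let
$$
w=v-\rho(-1)^Nh(N).
$$
Then $w$ vanishes on the slab and lies in $[0.9,1.1]$ elsewhere. By Lemma 10, $v$ and $w$ have the same integral $z\in[0.95,1]$ under $U$. Let $P_v$ and $P_w$ be the laws with densities $v/z$ and $w/z$ relative to $U$. By the same lemma, they have the same marginals of order $s/2$.

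*Connectivity.* By (F1) and (F2), each of the two halves of $P_w$ has Poincaré constant at most $C$. We claim that the whole of $P_v$ has Poincaré constant at most $C_2(1+4\gamma/\rho)$, for an absolute constant $C_2$.

Let $f$ be smooth with $\mathbb E_Uf=0$, and let $\mathcal E=\mathbb E_U[v\|\nabla f\|^2]$. It suffices to bound $\mathbb E_U[vf^2]$ in terms of $\mathcal E$. Since $v\ge\rho$, the slab contributes at most $\rho\,\mathbb E_Uf^2\le C\mathcal E$. Let $G$ be the part of the cube on one side of the slab, so that $U(G)\ge0.4$. Splitting into the variance and the squared mean on $G$, and using (F2),
$$
\mathbb E_U[f^2I_G]\le C\mathcal E+\frac{(\mathbb E_U|f|)^2}{U(G)} .
$$
By (F1) and the Cauchy–Schwarz inequality,
$$
(\mathbb E_U|f|)^2\le C(\mathbb E_U\|\nabla f\|)^2\le C\,\mathcal E\,\mathbb E_U[1/v]\le C\,\mathcal E\,(1+4\gamma/\rho).
$$
This proves the claim.

Now take $\ell=\lfloor\frac18\log(\kappa/(80C_2\gamma))\rfloor$. If $\kappa_0$ is large, then $\ell\ge\frac1{16}\log(\kappa/\gamma)\ge1$, and $P_v$ has Poincaré constant at most $C_2+\kappa/2\le\kappa$.

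*The two models.* On $d=2s$ features, consider $P_w\otimes P_v$ and $P_v\otimes P_w$. In each, the label is the sign of $Y$ in the block with law $P_w$. Both models satisfy (B1)–(B4), and their relevant features are disjoint. They have the same marginals of order $s/2\ge\ell^2/\gamma^2$.

Outside both slabs, both densities are at least $0.9$ relative to the uniform law. Given that two independent uniform points avoid both slabs, the two models disagree with probability $1/2$ about whether the points share a cluster. So the two risks of any rule sum to at least $0.9^2\cdot0.95^4/2>0.3$. One of them exceeds $1/10$. $\Box$

### 6.2 Clusters That Look Uniform: Proof of Theorem 3

*Two clusters.* Let $M\ge3$ be the largest odd integer at most $\gamma^{-2}/2$. Put $t=M$ and $s=2M$, and take the density
$$
1-(-1)^ND_M(N)
$$
relative to $U$. By Lemma 10, its marginals of order $t$ are uniform. It vanishes on the slab $|Y|<1/2$, which has width $1/\sqrt s\ge\gamma$. We have $|D_M(j)|\le2/3$ for $3\le |j|\le s$, while
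$$
0<D_M(1)=2\sin\Bigl(M\arcsin\frac1{2M}\Bigr)\le0.97,\qquad0<D_M(2)=\sin\Bigl(M\arcsin\frac1M\Bigr)\le0.97 .
$$
So the density lies in $[0.03,1.97]$ off the slab. By (F3), each side has mass at least $1/10$ under $U$. Take the two sides as the clusters. Then (B2) follows from (F1) and (F2), and (B1) follows from (F4).

*Many clusters.* Let $s=8t$, let $p$ be the prime 1009, and let $G$ be a uniformly random $s\times2t$ matrix over $\mathbb F_p$. The probability that some $t$ rows are dependent is at most $2^sp^{-t}$. The probability that, for some $z\ne0$, at least half the entries of $Gz$ lie in $\{0,\pm1,\pm2\}$ is at most $p^{2t}2^s(5/p)^{4t}$. These bounds sum to less than 1. Fix a matrix $G$ for which neither event occurs.

Divide $[-1,1]$ into $p$ consecutive intervals of length $\omega=2/p$. Each vector $Gz$ then names a subcube of side $\omega$. Choose one of these $k=p^{2t}$ subcubes uniformly, and draw $X$ uniformly from it. Any $t$ features are independent and uniform. The subcubes are the clusters, and (B2) holds by (F1).

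The centers $m_i$ of the subcubes are at least $3\omega\sqrt{s/2}\ge2\omega\sqrt s$ apart, and each subcube has radius $\omega\sqrt s/2$. So the scores $\sigma_i(x)=(\langle m_i,x\rangle-\|m_i\|^2/2)/\sqrt s$ have margin at least $\omega^2\sqrt s$. Finally, divide $X$ by 3. The margin still exceeds 1 for large $t$. Assumption (B1) holds for $2j\le t$ by (F4), and for $2j>t$ because $\langle u,X\rangle^2\le s/9\le t$.

*Unrestricted boundaries.* Take $m$ blocks of $t+1$ features, with block sums $Y_1,\ldots,Y_m$. Let the two clusters have equal weights and densities
$$
\prod_{l=1}^m\Bigl(1\pm\tfrac12\cos\pi Y_l\Bigr)
$$
relative to $U$. Any $t$ features miss a coordinate of every block, so they are independent and uniform. Each cluster is a product of bounded reweightings of a cube, which gives (B2). Within a cluster, the blocks are independent and symmetric. By (F4), unit projections of a block have even moments at most those of a centered Gaussian with variance $1/2$. This gives (B1).

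The statistic $\sum_l\cos\pi Y_l$ has mean $\pm m/4$ in the two clusters. By Hoeffding's inequality, it is at least $m/8$ in the first and at most $-m/8$ in the second, except with probability $e^{-m/128}$. Its Lipschitz constant is at most $\pi\sqrt{m(t+1)}$. So these two regions are at distance at least $\sqrt{m/(t+1)}/(4\pi)$. Now take $m$ large.

*The query bound.* In each case, let $f$ be the density of the model relative to the uniform law. It is bounded. For an ordered set $S$ of $s$ features out of $d$, put $h_S(x)=f(x_S)-1$. If $|S\cap S'|\le t$, conditioning on $X_{S\cap S'}$ shows that $h_S$ and $h_{S'}$ are orthogonal under the uniform law. A greedy choice gives a family of at least
$$
\binom d{t+1}\Big/\binom s{t+1}^2\ge d^{t+1}/C'
$$
sets with pairwise intersections of size at most $t$. A uniformly random $S$ can be generated by permuting the features at random and then choosing a random member of this family.

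Condition on the internal randomness of the algorithm. Run it with every query answered by its mean under the uniform law. This produces fixed queries $\psi_1,\ldots,\psi_q$ and a fixed output $R_0$. By Bessel's inequality, each answer is off by more than $\Delta$ for at most $\|f-1\|_{L^2}^2/\Delta^2$ members of the family. So, except with probability $C'q/(\Delta^2d^{t+1})$, all these answers are valid and the output is $R_0$. If $|R_0|\le d/(4s)$, then $R_0$ meets $S$ with probability at most $1/4$. Success with probability $1/2$ therefore requires $C'q/(\Delta^2d^{t+1})\ge1/4$. $\Box$

## 7 Conclusion

For well-connected clusters separated by hyperplanes, a marginal signature need not be assumed. The margin forces a signature of bounded order, and a convex program turns it into a clustering and a set of features. The following questions remain open.

1. The order of the marginals is sharp for two clusters, but the bounds on the exponent of the running time differ by a factor of $\log^2(1/\gamma)$. The powers of $\log k$ and $1/\gamma$ in Theorem 1(b) are probably not optimal.
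2. The degree grows with $\log(1/\epsilon)$, and the constants are too large to guide practice. We do not know whether the running time can be made polynomial in $1/\epsilon$.
3. Theorem 1 needs little mass near the cluster boundaries, and our examples for Theorem 2 have piecewise constant densities. We do not know the corresponding order for smooth Morse densities that are bounded away from zero on the boundaries.

## Appendix

**Proof of Lemma 6.** Let $b=e/a$ and let $m\ge2$ be an integer. Consider the probability density
$$
\varphi(y)=c_mb\Bigl(\frac{\sin by}{by}\Bigr)^{2m}.
$$
Integrating over $|by|\le m^{-1/2}$ shows that $c_m\le C\sqrt m$. The Fourier transform of $\varphi$ is supported in $[-2mb,2mb]$. By Bernstein's inequality for functions of exponential type, $\int|\varphi'|\le2mb$. The function $\sin u/u$ is bounded by $1/|u|$ and its derivative is bounded by 1. Hence
$$
\int_{|y|>a}\Bigl(\varphi+\frac{|\varphi'|}{2mb}\Bigr)\le4c_m\int_e^\infty u^{1-2m}\,du\le C\sqrt m\,e^{-2m}.
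$$
Choose $m\le C\log(1/\delta)$ so that this is at most $\delta$. Choose the constant in $\tau_0$ so that $\tau_0\ge2mb$.

Let $\Phi(z)=\prod_{l=1}^r\varphi(z_l)$ and $\psi=I_E*\Phi$. The Fourier transform of $\psi$ is supported in $[-\tau_0,\tau_0]^r$ and bounded by ${\rm vol}(E)$. Fourier inversion gives the bound on the Fourier mass. Also $|\partial_l\psi|\le\int|\partial_l\Phi|\le\tau_0$. Finally,
$$
\psi(y)-I_E(y)=\int\bigl(I_E(y-z)-I_E(y)\bigr)\Phi(z)\,dz,\qquad
\partial_l\psi(y)=\int\bigl(I_E(y-z)-I_E(y)\bigr)\partial_l\Phi(z)\,dz .
$$
Under the stated condition, both integrands vanish for $z\in[-a,a]^r$. Summing over the coordinate for which $|z_j|>a$ gives the bounds $r\delta$ and $r\tau_0\delta$. $\Box$

**Proof of Lemma 7.** The Taylor polynomial is
$$
p(x)=\int\sum_{j\le t}\frac{(i\langle\xi,x\rangle)^j}{j!}\,\nu(d\xi).
$$
For real $y$ we have $|e^{iy}-\sum_{j<q}(iy)^j/j!|\le|y|^q/q!$. By (B1), for $\|\xi\|\le\tau$ and $q\ge t$,
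$$
\frac{\|\langle\xi,X\rangle^q\|_{L^4}}{q!}\le\frac{(2\tau\sqrt q)^q}{q!}\le\Bigl(\frac{2e\tau}{\sqrt q}\Bigr)^q\le e^{-q},
$$
because $220>4e^4$. Use this with $q=t+1$ for $g-p$ and with $q=t$ for its gradient. By Minkowski's inequality, both norms are at most $\tau e^{\tau-t}\le e^{-t/2}$.

Since $\xi$ is supported on $S$, we have $\sum_l|\xi_l|\le\tau\sqrt s$. So the coefficients of $\langle\xi,x\rangle^j$ in the basis $\phi$ have $\ell_1$ norm at most $(2B\tau\sqrt s)^j$. Those of $p$ then have $\ell_1$ norm at most
$$
e^\tau\sum_{j\le t}\frac{(2B\tau\sqrt s)^j}{j!}\le e^{2\tau}(2B\sqrt s)^t\le(3B\sqrt s)^t.\qquad\Box
$$
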